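# Estimating the Index of a Conditional Variance with Measurable Links and a Smooth Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regressions whose conditional mean and conditional variance each depend on one linear index of a fixed number of predictors. We assume that the predictors have a positive density with Lipschitz gradient on a known convex set, and that the response has more than four moments. We construct a root-$n$ consistent, asymptotically normal estimator of the variance index when both links are only bounded and measurable. It requires a nonconstant mean link, a nonaffine variance link and nonparallel indices. If the mean link is Hölder continuous with exponent above $1/4$, a second estimator is asymptotically equivalent to its version computed from the true errors, and the last two requirements reduce to a nonconstant variance link. Under further regularity conditions, including bounded predictors and a continuously differentiable variance link, we find the exact local minimax variance on either side of the exponent $1/4$. Each estimator is optimal on its own side.

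*Key words and phrases:* Conditional variance, local asymptotic minimaxity, oracle property, single-index model, U-statistic.

## 1. Introduction

The variables that drive the spread of a response often differ from those that drive its level. Finding them matters for weighting, for prediction intervals and for the assessment of risk (Carroll and Ruppert (1988)).

Let $Y\in\mathbb R$ be a response, $x\in\mathbb R^p$ a predictor, and $\varepsilon=Y-E(Y\mid x)$. Most estimators of $\operatorname{var}(Y\mid x)$ start from a substitute for $\varepsilon^2$, whose quality depends on the smoothness of the mean. Hall and Carroll (1989) and Fan and Yao (1998) showed that a sufficiently smooth mean has no first-order effect. Wang et al. (2008) and Shen et al. (2020) determined the effect of a rough mean. With one predictor, even a constant variance cannot be estimated at the root-$n$ rate when the Hölder exponent of the mean is below $1/4$; see Aronow and Lopatto (2026) for general dimensions. Above this threshold, Newey and Robins (2018) and McClean et al. (2024) estimated averaged conditional covariances efficiently.

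We work with fixed $p\ge2$ and the model

$$E(Y\mid x)=\ell(\alpha^Tx),\qquad \operatorname{var}(Y\mid x)=g(\beta^Tx),\tag{1.1}$$

where the unit vectors $\alpha,\beta$ and the links $\ell,g$ are unknown. Write $u=\alpha^Tx$ and $v=\beta^Tx$. Theorem 1 of Zhu, Dong, and Li (2013) gives a root-$n$ normal estimator of $\beta$ with an oracle property: its limit is unchanged when the residuals are replaced by the true errors. That theorem assumes that both links have locally Lipschitz third derivatives.

Later work addressed efficiency and richer models. Luo, Li, and Yin (2014) derived the efficient score for the central variance subspace of Zhu and Zhu (2009). Lian, Liang, and Carroll (2015) added linear components to both functions. Ma and Zhu (2019) developed efficiency theory and locally efficient estimators for the mean and variance subspaces jointly. Na and Kolar (2018) allowed high-dimensional predictors with a known density, and their error bound contains the squared error of the fitted mean. All of these procedures depend on an accurate fit of the mean.

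We show that the root-$n$ rate for $\beta$ needs no such fit. The starting point is the identity

$$E(Y^2\mid x)=\ell^2(u)+g(v).\tag{1.2}$$

A rough mean can imitate additional variance, but only variance that is a function of $u$. This obscures the level of $g$ and leaves its direction visible.

Throughout, $x$ has a positive density with Lipschitz gradient on a known convex set, $E|Y|^\lambda<\infty$ for some $\lambda>4$, $E|x|^4<\infty$, and the links are bounded, measurable and nonconstant. Our results are the following.

1. If $\beta\ne\pm\alpha$ and $g$ is not affine, then $\beta$ has a root-$n$ normal estimator with a consistent covariance estimate. Neither link has to be continuous (Theorem 1).
2. If $\ell$ is Hölder continuous with some unknown exponent $s>1/4$, a second estimator has the oracle property, still with no smoothness of $g$ (Theorem 2).
3. Suppose also that $g$ is continuously differentiable, that $\ell$ is either continuously differentiable or has no locally square integrable derivative, and that the conditional error moments are bounded and nondegenerate. Then both covariances are explicit, and the second is no larger than that of Zhu, Dong, and Li (2013) (Theorem 3). For bounded predictors they are the exact local minimax covariances for $s<1/4$ and $s>1/4$, respectively (Theorem 4).

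Our design condition concerns the joint density, whereas that of Zhu, Dong, and Li (2013) concerns the index densities and conditional means of $x$. Neither implies the other. Our moment condition is slightly stronger than theirs.

Section 2 defines the estimators and states the theorems. Section 3 evaluates the two variances in an example, and Section 4 lists what remains open. The conditions and proofs are in the Appendix.

## 2. Difference-Based Estimators and Their Theoretical Properties

### 2.1. Estimating equations that contain no link

For $X=(x_1,\dots,x_r)$ and a function $q$, put $\Delta q(X)=\sum_{j=1}^r(-1)^jq(x_j)$. Let $\theta=(a,b)$ be a pair of unit vectors. We use linear maps $L=L_\theta$ of three types.

For *pairs along $a$*, take $r=2$ and $LX=a^T(x_1-x_2)$. When $LX=0$, the operator $\Delta$ removes every function of $a^Tx$. *Pairs along $b$* are defined in the same way.

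For *quadruples*, take $r=4$, choose a unit vector $e\perp a$ with $b\in\operatorname{span}(a,e)$, and set

$$LX=\big(a^T(x_1-x_2),\ a^T(x_3-x_4),\ b^T(x_2-x_3),\ e^T(x_1-x_2+x_3-x_4)\big)^T.\tag{2.1}$$

When $LX=0$, the vector $x_1-x_2+x_3-x_4$ is orthogonal to $a$ and $e$, and hence to $b$, so that $b^Tx_1=b^Tx_4$. Thus $\Delta$ removes every sum $q_1(a^Tx)+q_2(b^Tx)$. Using $e$ in the last entry keeps $L$ of full rank even at $b=\pm a$.

Let $(x_i,Y_i)$, $i\le n$, be independent with common law $P$. Let $K$ be a symmetric, continuously differentiable probability density supported on $[-1,1]$. Put $h=n^{-1/3}$ and $K_h(z)=\prod_lh^{-1}K(z_l/h)$. Given a test function $\Phi$, responses $W_1,\dots,W_n$, and a tuple $\mathbf i=(i_1,\dots,i_r)$ of distinct indices, define

$$F_{\mathbf i}(\theta)=K_h(L_\theta X_{\mathbf i})\,\Phi(X_{\mathbf i})\sum_{j=1}^r(-1)^jW_{i_j},\qquad X_{\mathbf i}=(x_{i_1},\dots,x_{i_r}).\tag{2.2}$$

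Our estimating functions are the averages of (2.2) over $\mathbf i$.

Let $\mathcal X$ be the open convex set on which the density of $x$ is positive. For $r=2$ and $r=4$, fix test functions $\Phi_1,\Phi_2,\dots\in C_c^\infty(\mathcal X^r)$ with two properties.

- $\|\Phi_k\|_{C^2}\le1$, and $\Phi_k$ vanishes outside the ball of radius $k$.
- Every member of $C_c^1(\mathcal X^r)$ is a $C^1$ limit of linear combinations of the $\Phi_k$ supported in a common compact subset of $\mathcal X^r$.

For instance, multiply the monomials by an exhausting sequence of smooth cutoffs, rescale, and enumerate, inserting zeros where needed.

With $N=\lceil\log n\rceil$, we form a vector $\widehat M(\theta)\in\mathbb R^{2N}$ from two blocks of estimating functions, each using $\Phi_1,\dots,\Phi_N$. The first block uses pairs along $a$ with $W_i=Y_i$. The second block depends on the scheme.

- **Scheme R** (rough mean): quadruples, with $W_i=Y_i^2$.
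- **Scheme O** (oracle): pairs along $b$, with $W_i=\varepsilon_i^2$.
- **Scheme S** (surrogate): pairs along $b$, with $W_i=Z_i$ as defined next.

Let $\mathbb G$ be an $n^{-2}$-net of the unit sphere whose size is polynomial in $n$, and let $\kappa=\lceil\exp\sqrt{\log n}\rceil$. For $a\in\mathbb G$, order the sample by $a^Tx_i$ and cut it into consecutive groups with sizes in $[\kappa,2\kappa)$. For $i$ in the group $\mathcal B$, put

$$Z_i(a)=\frac1{(|\mathcal B|-1)(|\mathcal B|-2)}\sum_{j,l\in\mathcal B\setminus\{i\},\ j\ne l}(Y_i-Y_j)(Y_i-Y_l).\tag{2.3}$$

Let $\check a$ minimize $\sum_iZ_i(a)$ over $\mathbb G$, and set $Z_i=Z_i(\check a)$.

Several ingredients are borrowed. Link-free estimating equations appear in Li and Dong (2009) and Zhu, Dong, and Li (2013), and kernel-weighted pairwise differences in Ahn and Powell (1993). Alternating sums over closed paths are classical for ridge functions (Pinkus (2015)), and quadruples are used to remove fixed effects in network models (Graham (2017)). Formula (2.3) is the unbiased variance estimator of Rao (1970) for a group with a common mean. The use of a growing, regularized set of moments follows Chamberlain (1987) and Carrasco and Florens (2000).

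### 2.2. Asymptotic properties

The vector $\widehat M$ does not depend on the signs of $a$, $b$ or $e$. If $b\neq\pm a$, then $e$ is determined up to sign; otherwise any choice may be used. We extend $\widehat M$ to nonzero $a,b$ by normalizing them. In each scheme the estimator is computed as follows.

1. Let $\tilde\theta=(\tilde a,\tilde b)$ minimize $|\widehat M(\theta)|$ over $\mathbb G\times\mathbb G$.
2. Define $\hat\pi_i(\theta)\in\mathbb R^{2N}$ coordinatewise as $r$ times the difference between the average of (2.2) over the tuples containing $i$ and its average over all tuples. Put
$$\widehat S=n^{-1}\sum_i\hat\pi_i(\tilde\theta)\hat\pi_i(\tilde\theta)^T+(\log n)^{-1}I.$$
3. Let $\widehat G$ be the $2N\times2p$ matrix of central difference quotients of $-\widehat M$ at $\tilde\theta$, with step $n^{-1/4}$.
4. Let the columns of $\tilde J$ be an orthonormal basis of $\tilde a^\perp\times\tilde b^\perp$. With $+$ denoting the Moore–Penrose inverse, put
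$$\widehat\Gamma=\tilde J(\tilde J^T\widehat G^T\widehat S^{-1}\widehat G\tilde J)^{+}\tilde J^T,\qquad (\hat a,\hat b)=\hat\theta=\tilde\theta+\widehat\Gamma\widehat G^T\widehat S^{-1}\widehat M(\tilde\theta).$$
Report $\hat\beta=\hat b/|\hat b|$ and the lower right $p\times p$ block $\widehat\Omega$ of $\widehat\Gamma$.

A subscript indicates the scheme. Since $\beta$ is determined only up to sign, we choose the sign so that $\hat\beta^T\beta\ge0$.

**Theorem 1.** *Suppose that the design condition* (C1) *and the moment and link conditions* (C2) *and* (C3) *in the Appendix hold. Thus the links are bounded and measurable, $\ell$ is not constant, $g$ is not affine, and $\beta\ne\pm\alpha$. Then there is a centered, square integrable function $\varphi_R$ such that*

$$n^{1/2}(\hat\beta_R-\beta)=n^{-1/2}\sum_{i=1}^n\varphi_R(x_i,Y_i)+o_p(1)\ \xrightarrow{d}\ N(0,\Omega_R),$$

*and $\widehat\Omega_R\to\Omega_R=E(\varphi_R\varphi_R^T)$ in probability.*

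A small amount of continuity in the mean restores the oracle property.

**Theorem 2.** *Suppose that* (C1) *and* (C2) *hold and that $\ell$ is Hölder continuous on $\mathbb R$ with some exponent $s>1/4$. Then*

$$\hat\beta_S-\hat\beta_O=o_p(n^{-1/2}),\qquad n^{1/2}(\hat\beta_S-\beta)\xrightarrow{d}N(0,\Omega_O)$$

*for a finite matrix $\Omega_O$, and $\widehat\Omega_S\to\Omega_O$ in probability.*

In this generality we do not assert that the covariances are nonsingular on $\beta^\perp$. They are under the conditions of Theorem 3.

**Remark 1.** At a fixed law, parallel indices can be added to Theorem 1 by a pretest. Let $\bar a$ be the estimator of $\alpha$ from the first block alone. The proof of Theorem 1 shows that it is root-$n$ normal. Compute the $N$ pair statistics along $\bar a$ with $W=Y^2$. By Lemmas 1, 2 and 4(a), their norm is $O_p(n^{-1/2}\log^Cn)$ if $\beta=\pm\alpha$, and is bounded away from zero in probability otherwise. Report $\bar a$ if this norm is below $n^{-1/4}$, and $\hat\beta_R$ if it is not.

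### 2.3. Optimality

Let $\eta=(\varepsilon,\ \varepsilon^2-g(v))^T$ and $\Sigma(x)=E(\eta\eta^T\mid x)$. For $D:\mathcal X\to\mathbb R^2$, put $\|D\|_\Sigma^2=E(D^T\Sigma^{-1}D)$. Under the regularity condition (C4), consider the functions

$$D(x)=\begin{pmatrix}\ell'(u)\,\dot a^Tx+q_1(u)\\ g'(v)\,\dot b^Tx+q_2(v)+q_3(u)\end{pmatrix},\qquad \dot a\perp\alpha,\quad\dot b\perp\beta,\quad q_1,q_2,q_3\in C_c^\infty(\mathbb R).\tag{2.4}$$

If $\ell$ has no locally square integrable derivative, we require $\dot a=0$. For $\nu\in\mathbb R^p$, define

$$\mathcal V_R(\nu)=\sup\{2\nu^T\dot b-\|D\|_\Sigma^2\},$$

with the supremum over all choices in (2.4). Define $\mathcal V_O(\nu)$ in the same way with $q_3=0$. Functions with $q_3=0$ are the derivatives of the mean and variance along smooth submodels, so $\mathcal V_O$ is the usual semiparametric bound. The term $q_3$ represents the variance that a rough mean can imitate.

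Put $\tilde x=x-E(x\mid v)$, $U=E\{g'(v)\tilde x\tilde x^T\}$ and $V=E\{\operatorname{var}(\varepsilon^2\mid x)\tilde x\tilde x^T\}$. Read on $\beta^\perp$, Theorem 1 of Zhu, Dong, and Li (2013) gives the covariance $U^+VU^+$ when $U$ has rank $p-1$.

**Theorem 3.** *Suppose that* (C1), (C2) *and* (C4) *hold. The limiting covariance of $\hat\beta_O$ satisfies $\nu^T\Omega_O\nu=\mathcal V_O(\nu)$, and $\Omega_O\preceq U^+VU^+$ whenever $U$ has rank $p-1$. If* (C3) *also holds, then $\nu^T\Omega_R\nu=\mathcal V_R(\nu)$.*

For $0<s\le1$, let $\|q\|_{(s)}=\sup|q|+\sup_{y\ne y'}|q(y)-q(y')|/|y-y'|^s$. Let $\mathcal N_s(\delta)$ consist of the laws $Q$ that have the same distribution of $x$ as $P$, obey $|dQ/dP-1|\le\delta$, and satisfy (1.1) with

$$|\alpha_Q-\alpha|+|\beta_Q-\beta|+\|\ell_Q-\ell\|_{(s)}+\|g_Q-g\|_{(1)}\le\delta.$$

The local minimax variance is

$$\mathcal R_s(\nu)=\lim_{B\to\infty}\lim_{\delta\to0}\liminf_{n\to\infty}\ \inf_{\bar\beta}\sup_{Q\in\mathcal N_s(\delta)}E_Q\min\big[n\{\nu^T(\bar\beta-\beta_Q)\}^2,\ B\big],$$

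where the infimum is over all estimators. An estimator *attains* $\mathcal R_s(\nu)$ if the value is unchanged when that estimator replaces the infimum and $\limsup$ replaces $\liminf$.

**Theorem 4.** *Suppose that* (C1), (C2) *and* (C4) *hold and that $\mathcal X$ is bounded.*

(a) *If $1/4<s\le1$ and $\|\ell\|_{(s)}<\infty$, then $\mathcal R_s(\nu)=\nu^T\Omega_O\nu$, attained by $\hat\beta_S$.*

(b) *If $0<s<1/4$ and* (C3) *holds, then $\mathcal R_s(\nu)=\nu^T\Omega_R\nu$, attained by $\hat\beta_R$.*

(c) *If $0<s<1/4$, $\beta\ne\pm\alpha$, and $g$ is affine on $\beta^T\mathcal X$, then $\mathcal R_s(\alpha)=\infty$.*

Whenever $\Omega_R\ne\Omega_O$, the oracle covariance is therefore not attainable locally uniformly below the exponent $1/4$. Part (c) shows that affine variance links must be excluded from (b).

## 3. A Numerical Illustration

Let $x=(u,v)^T$ be uniform on $(-1,1)^2$, let $g(v)=\exp(v)$ on $[-1,1]$, and let the errors be conditionally normal. Take any $\ell$ allowed by (C2) and (C4). Then $\Sigma=\operatorname{diag}(g,2g^2)$, so the first component of (2.4) can be set to zero. Since $\dot b$ is a multiple of $\alpha$,

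$$\frac1{\mathcal V_R(\alpha)}=\inf_{q_2,q_3}E\,\frac{\{u\exp(v)-q_2(v)-q_3(u)\}^2}{2\exp(2v)}.$$

With $q_3=0$ the infimum is $E(u^2)/2=1/6$.

With $q_3$ free, the weighted measure is a product measure. The residual from the additive projection is then $u\{\exp(v)-c\}$, where $c=E\exp(-v)/E\exp(-2v)$, and the infimum is $(1-\tanh1)/6$. Hence

$$\alpha^T\Omega_O\alpha=6,\qquad \alpha^T\Omega_R\alpha=3\{1+\exp(2)\}\approx25.2.$$

At a smooth $\ell$, the local minimax variance thus rises by a factor of about $4.2$ as $s$ falls through $1/4$. It stays at that level for every smaller $s>0$.

## 4. Discussion

Under the conditions of Theorem 4 and (C3), the exponent $1/4$ governs the optimal constant for $\beta$, while the rate stays root-$n$. This contrasts with estimation of the level of the variance, where the rate itself changes.

We have not treated $s=1/4$, determined how far (C1) can be weakened, or considered multiple indices or growing $p$. The estimators use a fine grid and, in scheme R, fourth-order U-statistics. They establish what is attainable, and a practical version would need a cheaper initial estimator and a study of finite-sample tuning.

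## Appendix: Technical Conditions and Proofs

### Appendix A: Conditions

Statements that a link is constant or affine refer to equality almost everywhere on the range of its index.

**(C1)** The density $f$ of $x$ is positive on a known open convex set $\mathcal X\subseteq\mathbb R^p$ and zero elsewhere. On $\mathcal X$, both $f$ and $\nabla f$ are bounded, and $\nabla f$ is Lipschitz.

**(C2)** The links $\ell$ and $g$ are bounded Borel functions, and neither is constant. Also, $E|x|^4<\infty$ and $E|Y|^\lambda<\infty$ for some $\lambda>4$.

**(C3)** $\beta\ne\pm\alpha$, and $g$ is not affine.

**(C4)** The link $g$ has a bounded continuous derivative. Either the same is true of $\ell$, or the distributional derivative of $\ell$ is not locally square integrable on $\alpha^T\mathcal X$. The function $E(|\varepsilon|^\lambda\mid x)$ is bounded, and the eigenvalues of $\Sigma(x)$ are bounded away from zero.

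Condition (C1) includes nonsingular normal designs and uniform designs on convex bodies. Condition (C4) is used only in Theorems 3 and 4.

### Appendix B: Proofs of Theorems 1–4

The lemmas cited here are proved in Appendix C. The symbols $\tilde O$ and $\tilde O_p$ suppress powers of $\log n$, and $c,C$ denote positive constants. We write $\mathbb P_n$ for the sample average and $\|\cdot\|$ for the $L^2(P)$ norm. Put $\xi=(x,Y)$, $\theta_0=(\alpha,\beta)$ and $\mathbb T=\alpha^\perp\times\beta^\perp$. Suprema over $\theta$ run over the compact set $\Theta$ of admissible triples $(a,b,e)$.

In schemes R and O, each coordinate of $\widehat M$ is a U-statistic with a kernel $F_\theta(\xi_1,\dots,\xi_r)$ given by (2.2). Its regression function $m(x)=E(W\mid x)$ is $\ell(u)$, $\ell^2(u)+g(v)$ or $g(v)$. Define, coordinatewise,

$$\psi_{\theta,h}(x)=\sum_j(-1)^jE\{K_h(L_\theta X)\Phi(X)\mid x_j=x\},\qquad\psi_\theta=\lim_{h\to0}\psi_{\theta,h},\qquad M(\theta)=E(\psi_\theta m),$$

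$$\pi_\theta(\xi)=\sum_j\{E(F_\theta\mid\xi_j=\xi)-EF_\theta\},\qquad\pi^0=\psi_{\theta_0}(x)\{W-m(x)\},\qquad\rho=E(\pi_{\theta_0}\mid x).$$

Let $G=-\partial M(\theta_0)/\partial\theta^T$. A fixed row of $G$ or coordinate of $\pi^0$ does not depend on $n$. The vectors $\pi^0$ and $\rho$ are centered and uncorrelated. Put

$$S=E(\pi^0\pi^{0T})+E(\rho\rho^T)+(\log n)^{-1}I.$$

**Proof of Theorem 1.** We treat scheme R under (C1)–(C3) and scheme O under (C1)–(C2) together.

*Step 1: linearization.* By Lemma 1, $M(\theta_0)=0$. Comparing $\tilde\theta$ with the grid point nearest to $\theta_0$ and using Lemma 4(a) gives $|M(\tilde\theta)|=\tilde O_p(n^{-1/2})$. The algorithm is equivariant under sign changes of $\tilde a$ and $\tilde b$. By Lemma 3 we may therefore assume that $\tilde\theta-\theta_0=\tilde O_p(n^{-1/2})$.

Lemmas 1(b) and 4 now give

$$\begin{gathered}\widehat M(\tilde\theta)=\mathbb P_n(\pi^0+\rho)-G(\tilde\theta-\theta_0)+\tilde O_p(n^{-1/2}\tau_n),\\ \widehat G=G+\tilde O_p(\tau_n),\qquad\widehat S=S+\tilde O_p(\tau_n),\end{gathered}\tag{B.1}$$

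with $\tau_n=n^{-c}$. For $\widehat G$, both the Taylor error and the stochastic error are $\tilde O_p(n^{-1/4})$. For $\widehat S$, the entries of $(\pi^0+\rho)(\pi^0+\rho)^T$ are bounded by $\tilde O(1)(1+Y^4)$, and $Y^4$ has a moment of order $\lambda/4>1$. Their sample means therefore converge at a polynomial rate, by the von Bahr–Esseen inequality.

Let $J$ be an orthonormal basis matrix of $\mathbb T$, and put $\Gamma_n=J(J^TG^TS^{-1}GJ)^{-1}J^T$. The matrices $G$, $S$ and $S^{-1}$ are $\tilde O(1)$, and so is $\Gamma_n$ by Lemma 3. Since $\widehat\Gamma$ does not depend on the choice of basis, we may take $\tilde J=J+\tilde O_p(n^{-1/2})$.

The vector $\tilde\theta-\theta_0$ lies within $\tilde O_p(n^{-1})$ of $\mathbb T$, and $\Gamma_nG^TS^{-1}G$ is the identity on $\mathbb T$. Hence

$$\hat\theta-\theta_0=\Gamma_nG^TS^{-1}\mathbb P_n(\pi^0+\rho)+o_p(n^{-1/2}),\qquad\widehat\Gamma-\Gamma_n=o_p(1).\tag{B.2}$$

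The passage from (B.1) to (B.2) uses only that $\tau_n\log^Cn\to0$ for every $C$.

*Step 2: convergence of the influence function.* Fix $\nu\in\mathbb R^{2p}$. The vector $\mathbf c_n=S^{-1}G\Gamma_n\nu$ minimizes $\mathbf c^TS\mathbf c$ subject to

$$\mathbf c^TGt=\nu^Tt\quad\text{for all }t\in\mathbb T,\tag{B.3}$$

and the minimum is $\nu^T\Gamma_n\nu$.

Let $\mathcal C_\nu$ be the set of all $\mathbf c^T\pi^0$, where $\mathbf c$ is indexed by the full sequences of test functions, has finite support, and satisfies (B.3). This affine subset of $L^2(P)$ is nonempty by Lemma 3. Let $\varphi_\nu$ be the element of least norm in its closure.

For each fixed $\mathbf c$, Lemma 4(c) gives $\mathbf c^TS\mathbf c\to\|\mathbf c^T\pi^0\|^2$. Consequently,

$$\|\varphi_\nu\|^2\le\|\mathbf c_n^T\pi^0\|^2\le\|\mathbf c_n^T\pi^0\|^2+\|\mathbf c_n^T\rho\|^2\le\nu^T\Gamma_n\nu\le\|\varphi_\nu\|^2+o(1).$$

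It follows that $\|\mathbf c_n^T\rho\|\to0$ and

$$\|\mathbf c_n^T\pi^0-\varphi_\nu\|^2=\|\mathbf c_n^T\pi^0\|^2-\|\varphi_\nu\|^2\to0.$$

Because $\mathbf c_n$ is linear in $\nu$, we have $\varphi_\nu=\nu^T\varphi$ for a centered, $\mathbb T$-valued function $\varphi$, and $\Gamma_n\to\Gamma=E(\varphi\varphi^T)$. By (B.2) and Chebyshev's inequality, $\hat\theta-\theta_0=\mathbb P_n\varphi+o_p(n^{-1/2})$. Normalizing $\hat b$ changes it by $o_p(n^{-1/2})$. The theorem follows from the central limit theorem, with $\varphi_R$ the last $p$ coordinates of $\varphi$. ∎

**Proof of Theorem 2.** Fix a coordinate of the second block and put

$$\Lambda_{ij}=(n-1)^{-1}K_h\{b^T(x_i-x_j)\}\{\Phi(x_i,x_j)-\Phi(x_j,x_i)\}.$$

The matrix $\Lambda$ is antisymmetric and depends only on $b$ and the design. In this coordinate,

$$\widehat M=-n^{-1}\sum_i\Big(\sum_j\Lambda_{ij}\Big)W_i,\qquad\hat\pi_i=\sum_j\Lambda_{ij}(W_j-W_i)-2\widehat M.$$

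Given $x_i$, the sum $\sum_j|\Lambda_{ij}|$ is an average of independent variables bounded by $C/h$. Its mean is $\tilde O(1)$ by Lemma 1(a). Since $nh^2=n^{1/3}$, Hoeffding's inequality and a union bound show that the sum is $\tilde O_p(1)$ uniformly over $i$, the coordinates, and any net of directions $b$ of polynomial size. Because $\Lambda$ is Lipschitz in $b$ with constant at most $n^C$, bounds on a sufficiently fine such net extend to all $b$. In particular, the operator norm of $\Lambda$ is uniformly $\tilde O_p(1)$.

Now replace $\varepsilon_i^2$ by $Z_i$. By Lemma 5(a), $\widehat M$ changes by $\tilde O_p\{(n\kappa)^{-1/2}\}$. By Lemma 5(b), the $\hat\pi_i$ change by $\tilde O_p(\kappa^{-c})$ in root mean square. Both bounds are uniform in $\theta$.

The initial estimator therefore keeps its rate, and (B.1) holds in scheme S with the population quantities of scheme O and $\tau_n=\kappa^{-c}$. As $\kappa$ exceeds every power of $\log n$, both schemes satisfy (B.2) with the same leading term. Step 2 above completes the proof. ∎

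**Proof of Theorem 3.** Identify $\nu\in\mathbb R^p$ with $(0,\nu)\in\mathbb R^{2p}$. Stack the responses of the two blocks, so that $W-m=A\eta$. Here $A=I$ in scheme O, and

$$A=\begin{pmatrix}1&0\\2\ell(u)&1\end{pmatrix}$$

in scheme R. Each $\mathbf c^T\pi^0$ equals $\psi^TA\eta$, where the two entries of $\psi$ are the corresponding combinations of the functions $\psi_{\theta_0}$.

For $D\in L^2(P)$, put $s_D=D^T\Sigma^{-1}\eta$. Then

$$\|s_D\|=\|D\|_\Sigma,\qquad E(\mathbf c^T\pi^0s_D)=E(\psi^TAD).\tag{B.4}$$

For $t=(\dot a,\dot b)$ allowed in (2.4), let $D_t$ denote (2.4) with all $q_j=0$. The derivative $\dot m_t$ of Lemma 3 equals $AD_t$.

Let $D$ be of the form (2.4), with $q_3=0$ in scheme O. By Lemma 1(c), $E\{\psi^TA(D-D_t)\}=0$. Lemma 3 and (B.4) then give $E(\mathbf c^T\pi^0s_D)=\mathbf c^TGt$. Passing to the closure of $\mathcal C_\nu$ yields $E(\varphi_\nu s_D)=\nu^T\dot b$. Therefore

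$$2\nu^T\dot b-\|D\|_\Sigma^2=\|\varphi_\nu\|^2-\|\varphi_\nu-s_D\|^2.\tag{B.5}$$

It remains to approximate $\varphi_\nu$ by such functions $s_D$.

By (C4), the set $\{s_D:D\in L^2(P)\}$ is closed and contains every $\mathbf c^T\pi^0$. Thus $\varphi_\nu=s_{D^\circ}$ for some $D^\circ\in L^2(P)$. Put $t=(\dot a,\dot b)=\Gamma\nu\in\mathbb T$.

Any $\mathbf c^T\pi^0$ belongs to $\mathcal C_{\nu'}$ with $\nu'=G^T\mathbf c$. It differs from $\varphi_{\nu'}$ by an element of the closure of $\mathcal C_0$, which is orthogonal to $\varphi_\nu$. Hence

$$E(\psi^TAD^\circ)=E(\mathbf c^T\pi^0\varphi_\nu)=\nu'^T\Gamma\nu=\mathbf c^TGt.$$

So each component of $AD^\circ-\dot m_t$ satisfies the hypothesis of Lemma 2.

For the first component, that lemma gives $|\dot a|^2\ell'(u)=\partial_{\dot a}D_1^\circ$. Test this identity against $\chi_1(u)\chi_2(x-u\alpha)$ on a small cylinder in $\mathcal X$, with $\chi_2$ fixed and of integral one on $\alpha^\perp$. We obtain $|\dot a|^2|\langle\ell',\chi_1\rangle|\le C(\int\chi_1^2)^{1/2}$. Thus $\dot a=0$ unless $\ell'$ is locally square integrable. Under either alternative in (C4), $t$ is allowed in (2.4).

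The last assertion of Lemma 2 now shows that

$$D^\circ-D_t=\big(q_1(u),\ q_2(v)+q_3(u)\big)^T$$

for Borel functions $q_j$, with $q_3=0$ in scheme O. Both entries are square integrable. Let $[q]_B$ denote $q$ clipped to $[-B,B]$. Clipping is odd and 1-Lipschitz, so $|[q_2]_B+[q_3]_B|\le|q_2+q_3|$. By dominated convergence, we can approximate $D^\circ$ in $L^2(P)$ using bounded $q_j$, and then using $q_j\in C_c^\infty(\mathbb R)$. Together with (B.5), this proves both formulas.

Finally, if $U$ has rank $p-1$, its range is $\beta^\perp$. The function $\phi=\nu^TU^+\tilde x\{\varepsilon^2-g(v)\}$ then satisfies $E(\phi s_D)=\nu^TU^+U\dot b=\nu^T\dot b$ whenever $q_3=0$. Hence $\mathcal V_O(\nu)\le\|\phi\|^2=\nu^TU^+VU^+\nu$. ∎

**Proof of Theorem 4.** *Upper bounds.* By a diagonal argument, it suffices to bound the risk along an arbitrary sequence $Q_n\in\mathcal N_s(\delta_n)$ with $\delta_n\to0$. Define the population quantities under $Q_n$.

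The constants in Lemmas 1, 4(a), 4(b) and 5 depend on the law only through $f$, bounds for the links and for $E|Y|^\lambda$, the angle between the indices in scheme R, and the Hölder norm of $\ell$ in scheme S. These results therefore hold along $Q_n$.

The bound on $dQ_n/dP$ implies that $m_{Q_n}\to m$ in $L^\infty$. By Lemma 1, each coordinate of $M_{Q_n}$ converges to that of $M$ uniformly, and so does its derivative near $\theta_0$. These derivatives have a common Lipschitz constant, and $M_{Q_n}(\theta_{Q_n})=0$. The inequalities of Lemma 3 involve only finitely many coordinates, so they persist for large $n$ with a smaller constant. Hence (B.2) holds along $Q_n$.

Fix a finitely supported $\mathbf c$ that satisfies (B.3) under $P$. By Lemma 3, there are vectors $\mathbf c_n'\to\mathbf c$, supported in a fixed finite set, that satisfy (B.3) under $Q_n$. By Lemma 4(c), $\mathbf c_n'^TS\mathbf c_n'\to\|\mathbf c^T\pi^0\|^2$, with the limit computed under $P$. Thus $\limsup\nu^T\Gamma_n\nu\le\nu^T\Gamma\nu$ for every $\nu\in\mathbb R^{2p}$.

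For $\nu\in\mathbb R^p$, it follows that $n^{1/2}\nu^T(\hat\beta-\beta_{Q_n})$ is $o_p(1)$ plus a centered variable with variance at most $\nu^T\Omega\nu+o(1)$. The loss $\min(y^2,B)$ is bounded and Lipschitz. This gives the upper bounds in (a) and (b).

*Lower bounds.* We show that $\mathcal R_s\ge\mathcal V_R$ for $s<1/4$ and that $\mathcal R_s\ge\mathcal V_O$ for all $s\le1$, without using (C3). The device of hiding variance in a randomly oscillating mean comes from Wang et al. (2008), and the trapezoidal bumps from Shen et al. (2020).

Fix $D$ as in (2.4) with $\|D\|_\Sigma>0$. This restriction does not change the suprema. Let $\eta_*$ be $\eta1(|\eta|\le B_*)$ centered given $x$. By (C4), $E(\eta\eta_*^T\mid x)\to\Sigma(x)$ uniformly as $B_*\to\infty$. For large $B_*$, the vector $T=\{E(\eta\eta_*^T\mid x)\}^{-1}\eta_*$ is bounded and satisfies

$$E(T\mid x)=0,\qquad E(\eta T^T\mid x)=I.$$

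Moreover, $\iota=E(D^TT)^2\to\|D\|_\Sigma^2$ as $B_*\to\infty$.

Suppose that $\mu(x)$ and $\sigma^2(x)-g(v)$ are uniformly small. Then

$$dQ=(1+\mathbf d^TT)\,dP,\qquad\mathbf d=\big(\mu,\ \sigma^2-g(v)+\mu^2\big)^T,\tag{B.6}$$

defines a law with the same design, conditional mean $\ell(u)+\mu$ and conditional variance $\sigma^2$.

For $z\in\mathbb R$, let $a_z$ and $b_z$ be the normalizations of $\alpha+n^{-1/2}z\dot a$ and $\beta+n^{-1/2}z\dot b$. Put $C_z=|z|(1+\sup|q_3|)$ if $q_3\neq0$, and $C_z=0$ otherwise. Let $\chi_n$ be the trapezoid supported on $[0,1]$ that equals one on $[1/\log n,\,1-1/\log n]$. For signs $\omega=(\omega_j)_{j\in\mathbb Z}$, define

$$g_z=g+n^{-1/2}(zq_2-C_z),$$

$$\ell_{z,\omega}(y)=\ell(y)+n^{-1/2}zq_1(y)+n^{-1/4}\{C_z+zq_3(y)\}^{1/2}\sum_j\omega_j\,\chi_n(yn\log n-j).$$

Let $Q_{z,\omega}$ be the law (B.6) with mean $\ell_{z,\omega}(a_z^Tx)$ and variance $g_z(b_z^Tx)$. The oscillating term is absent if $q_3=0$. Otherwise its norm $\|\cdot\|_{(s)}$ is $O\{n^{-1/4}(n\log^2n)^s\}$, which tends to zero for $s<1/4$. In both cases, for fixed $z$ and $\delta$ and large $n$, we have $Q_{z,\omega}\in\mathcal N_s(\delta)$ for all $\omega$.

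Write $\mu=\bar\mu+\sum_j\omega_j\mu_j$. Here $\bar\mu=O(n^{-1/2})$, and the $\mu_j=O(n^{-1/4})$ are nonzero on disjoint slabs. Since $f$ and $\mathcal X$ are bounded, each slab has probability $O\{1/(n\log n)\}$, and $O(n\log n)$ slabs meet $\mathcal X$. Then $\mathbf d=\bar{\mathbf d}+\sum_j\omega_j\mathbf d_j$, where

$$\bar{\mathbf d}=\Big(\bar\mu,\ g_z(b_z^Tx)-g(v)+\bar\mu^2+\sum_j\mu_j^2\Big)^T,\qquad\mathbf d_j=(\mu_j,\ 2\bar\mu\mu_j)^T.$$

The sloping parts of the trapezoids have total probability $O(1/\log n)$. Hence $n^{1/2}\sum_j\mu_j^2\to C_z+zq_3(u)$ in $L^2(P)$. It follows that $n^{1/2}\bar{\mathbf d}$ is bounded and converges to $zD$ in $L^2(P)$. With $d\bar Q_z=(1+\bar{\mathbf d}^TT)\,dP$, a Taylor expansion gives, under $P$,

$$\log\frac{d\bar Q_z^n}{dP^n}=zn^{1/2}\mathbb P_n(D^TT)-\frac{z^2\iota}2+o_p(1).\tag{B.7}$$

The law $\bar Q_z$ need not satisfy (1.1), so we compare it with a mixture of laws that do. We have

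$$\frac{dQ_{z,\omega}}{d\bar Q_z}=1+\sum_j\omega_jw_j,\qquad w_j=\frac{\mathbf d_j^TT}{1+\bar{\mathbf d}^TT}.$$

Under $\bar Q_z$ the $w_j$ are centered and orthogonal, with variances $\varsigma_j\le Cn^{-3/2}/\log n$. Average $Q_{z,\omega}^n$ over independent uniform signs. The likelihood ratio of this mixture with respect to $\bar Q_z^n$ has second moment

$$E_{\omega,\omega'}\Big(1+\sum_j\omega_j\omega_j'\varsigma_j\Big)^n\le\prod_j\cosh(n\varsigma_j)\le\exp\Big(\frac{n^2}2\sum_j\varsigma_j^2\Big)\le\exp(C/\log n).$$

The total variation distance therefore tends to zero. Every law in the mixture has variance index $b_z$, and the loss is bounded. For any finite set of values of $z$, the maximal risk over $\mathcal N_s(\delta)$ is thus at least the maximal risk for estimating $b_z$ under $\bar Q_z^n$, less $o(1)$.

We now use the local asymptotic minimax theorem (van der Vaart and Wellner (1996, Thm. 3.11.5)). Given (B.7) and $n^{1/2}\nu^T(b_z-\beta)\to z\nu^T\dot b$, it states that the supremum over finite sets of the lower limit of this maximal risk is at least $E\min(\zeta^2,B)$, where $\zeta\sim N\{0,(\nu^T\dot b)^2/\iota\}$. Letting $B\to\infty$ and then $B_*\to\infty$ gives

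$$\mathcal R_s(\nu)\ge\frac{(\nu^T\dot b)^2}{\|D\|_\Sigma^2}\ge2\nu^T\dot b-\|D\|_\Sigma^2.$$

Taking suprema and applying Theorem 3 proves (a) and (b).

For (c), take $\dot a=0$, $q_1=0$ and $\dot b=z\{\alpha-(\alpha^T\beta)\beta\}$. Then $g'(v)\dot b^Tx$ is linear in $(u,v)$, and $q_2,q_3$ can be chosen to cancel it on the bounded set $\mathcal X$. Hence $\mathcal V_R(\alpha)\ge2z\{1-(\alpha^T\beta)^2\}$ for every $z$. ∎

### Appendix C: Auxiliary results

Let $d$ be the number of rows of $L$. Put $(d_1,d_2,d_3,d_4)=(0,1,2,4)$.

**Lemma 1.** *Assume* (C1) *and take $\Phi=\Phi_k$. The following statements hold uniformly over $\Theta$.*

(a) *For nonempty $\mathcal J\subseteq\{1,\dots,r\}$,*
$$E\{K_h(LX)|\Phi(X)|\mid x_j,\ j\in\mathcal J\}\le Ck^Ch^{-d_{|\mathcal J|}}.$$
*The same bound holds with $K$ replaced by the indicator of $[-1,1]$.*

(b) *The limit $\psi_\theta$ exists and has compact support in $\mathcal X$, and $|\psi_{\theta,h}-\psi_\theta|\le Ck^Ch^2$. The function $\psi_\theta(x)$ and its gradient in $(a,b,e,x)$ are bounded and Lipschitz with constants $Ck^C$.*

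(c) *$E\{\psi_\theta(x)q(x)\}=0$ if $q$ is a bounded function of $a^Tx$ for pairs along $a$, a bounded function of $b^Tx$ for pairs along $b$, or a sum of two such functions for quadruples.*

**Proof.** We first show that the columns of $L$ belonging to the points outside $\mathcal J$ have rank at least $d-d_{|\mathcal J|}$. This is clear for pairs. For quadruples, the four blocks of $L^Tt$ are

$$y_1=t_1a+t_4e,\quad y_2=-t_1a+t_3b-t_4e,\quad y_3=t_2a-t_3b+t_4e,\quad y_4=-t_2a-t_4e.$$

Each block has rank two as a function of $t$. The pair $(y_1,y_2)$ determines $(t_1,t_3,t_4)$, and $(y_3,y_4)$ determines $(t_2,t_3,t_4)$. Every other pair is injective on $\{t_3=0\}$. The four blocks sum to zero, so any three determine $t$. This proves the claim.

By compactness, the largest minor of order $d-d_{|\mathcal J|}$ is bounded away from zero in absolute value on $\Theta$. Integrate the corresponding kernel factors by a change of variables. Bound each remaining factor by $C/h$, and use the boundedness of $f$ and the support of $\Phi_k$. This gives (a).

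For (b), write

$$E\{K_h(LX)\Phi(X)\mid x_j=x\}=\int K_h(z)\,\phi_j(\theta,x,z)\,dz,$$

where $\phi_j$ is the density of the image of $\Phi(X)\prod_{l\ne j}f(x_l)\,dx_l$ under $L$. Locally in $(a,b,e)$, we can solve $LX=z$ for $d$ coordinates of the points other than $x_j$. Then $\phi_j$ is a smooth Jacobian times an integral, over the remaining coordinates, of $\Phi\prod_{l\ne j}f(x_l)$ composed with a linear map that depends smoothly on $(a,b,e)$.

The integrand has a Lipschitz gradient and vanishes outside a ball of radius $Ck$. Hence $\phi_j$ and its gradient are bounded and Lipschitz with constants $Ck^C$. The symmetry of $K$ gives (b), with $\psi_\theta=\sum_j(-1)^j\phi_j(\theta,\cdot,0)$.

For (c), put $H(X)=\Phi(X)\prod_lf(x_l)$ and $\zeta_l=x_l-x_1$, so that $LX=L\zeta$. Changing variables and letting $h\to0$ gives

$$f(x)\psi_\theta(x)=c_\theta\sum_j(-1)^j\int_{\mathcal Z}H(x-\zeta_j+\zeta_1,\dots,x-\zeta_j+\zeta_r)\,d\zeta,\tag{C.1}$$

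where $\mathcal Z=\{\zeta:\zeta_1=0,\ L\zeta=0\}$ and $c_\theta>0$. Thus $E(\psi_\theta q)$ is a multiple of the integral of $H\Delta q$ over $\ker L$. On that subspace $\Delta q=0$, as shown in Section 2.1. ∎

Near $\theta_0$ in scheme R, the vector $e$ can be taken to be a smooth function of $(a,b)$. In both schemes R and O, therefore, $M$ has a derivative near $\theta_0$ that is bounded and Lipschitz with constants $\tilde O(1)$.

Derivatives of nonsmooth functions below are taken in the sense of distributions.

**Lemma 2.** *Assume* (C1). *Let $T$ be a distribution of order at most one on $\mathcal X$ such that $\langle T,f\psi_\theta\rangle=0$ for all the test functions $\Phi_k$ of a given type.*

*For pairs along $a$, we have $\partial_wT=0$ for all $w\perp a$, and likewise for $b$. For quadruples, we have $\partial_w\partial_{w'}T=0$ for all $w\perp a$ and $w'\perp b$, and $\partial_wT=0$ for all $w\perp a,e$.*

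*If $T$ is locally integrable, then almost everywhere it is a function of the index in the case of pairs, and a sum $q_1(a^Tx)+q_2(b^Tx)$ in the case of quadruples with $b\ne\pm a$.*

**Proof.** By (C.1), the map $\Phi\mapsto f\psi_\theta$ is continuous in $C^1$ on functions supported in a fixed compact set. The hypothesis therefore extends to every $\Phi\in C_c^1(\mathcal X^r)$. Since $f$ is positive and continuously differentiable, we may take

$$H(X)=\chi_1(x_1)\,\chi_2(x_2-x_1,\dots,x_r-x_1),$$

with $\chi_1\in C_c^\infty(\mathcal X)$ and $\chi_2$ smooth and supported near zero. As $\chi_2$ is arbitrary, (C.1) yields

$$\sum_j(-1)^j\langle T,\chi_1(\cdot-\zeta_j)\rangle=0\quad\text{for all small }\zeta\in\mathcal Z.$$

For pairs take $\zeta=z(0,w)$. For quadruples take $\zeta=z(0,w,w+w',w')$, or $\zeta=z(0,w,0,0)$ when $w\perp a,e$. Dividing by $z$ or $z^2$ and letting $z\to0$ gives the differential equations.

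The sections of $\mathcal X$ are convex, so the first-order equations show that $T$ depends only on the index or indices. For quadruples, $T$ is then a function of $(y_1,y_2)=(a^Tx,b^Tx)$ on a convex planar set, with zero mixed derivative. Hence $\partial T/\partial y_1$ depends only on $y_1$. Subtracting a primitive leaves a distribution that depends only on $y_2$. Both summands are locally integrable, as one sees by integrating out the other variable against a test function on a small rectangle. ∎

**Lemma 3.** *Assume* (C1) *and* (C2), *and in scheme R also* (C3). *For $t=(\dot a,\dot b)\in\mathbb T$, let $\dot m_t$ be obtained from $m$ by replacing each summand $q(u)$ by $q'(u)\dot a^Tx$ and each summand $q(v)$ by $q'(v)\dot b^Tx$. Then $Gt=\langle\dot m_t,f\psi_{\theta_0}\rangle$ coordinatewise. Moreover, a fixed finite set of coordinates suffices to give*

$$|Gt|\ge c|t|\quad\text{on }\mathbb T,\qquad|M(\theta)|\ge c\min_{\pm,\pm}|\theta-(\pm\alpha,\pm\beta)|\quad\text{on }\Theta.$$

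**Proof.** For bounded $q$ and $\chi\in C_c^1(\mathcal X)$, a shear with Jacobian one gives

$$\int q\{(\alpha+z\dot a)^Tx\}\chi(x)\,dx=\int q(\alpha^Tx)\,\chi(x-z\alpha\dot a^Tx)\,dx.$$

The derivative at $z=0$ is $\langle q'(u)\dot a^Tx,\chi\rangle$. The same holds for the other index.

Let $m_z$ be $m$ with the indices moved to $\theta_0+zt$ and the links unchanged. By Lemma 1(c),

$$0=\int m_zf\,(\psi_{\theta_0+zt}-\psi_{\theta_0})+\int(m_z-m)f\psi_{\theta_0}.$$

The functions $m_z$ are uniformly bounded and converge weakly to $m$. Dividing by $z$ and letting $z\to0$ gives the formula for $Gt$.

Suppose that all coordinates of $M(\theta)$ vanish, for the full sequences of test functions. Lemma 2 applied to the first block gives $(w^T\alpha)\ell'(u)=0$ for all $w\perp a$. Hence $a=\pm\alpha$. In scheme O, the second block gives $b=\pm\beta$ in the same way. In scheme R, it gives

$$(w^T\beta)(w'^T\beta)\,g''(v)=0\quad\text{for all }w\perp\alpha,\ w'\perp b.$$

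By (C3), $g''\ne0$ and some $w\perp\alpha$ has $w^T\beta\ne0$. Hence $b=\pm\beta$.

Suppose next that all coordinates of $Gt$ vanish. Lemma 2 with $w=\dot a$ gives $|\dot a|^2\ell'(u)=0$, so $\dot a=0$. In scheme O we similarly get $\dot b=0$. In scheme R, taking $w'=\dot b$ gives $(w^T\beta)|\dot b|^2g''(v)=0$ for all $w\perp\alpha$, and again $\dot b=0$.

Since $\mathbb T$ has finite dimension, finitely many rows of $G$ are already injective on it. Taylor's formula gives the bound for $M$ near the points $(\pm\alpha,\pm\beta)$. The compact remainder of $\Theta$ is covered by finitely many open sets, on each of which one coordinate of $M$ is nonzero. ∎

The next two proofs use a standard maximal inequality. Let $\xi_1,\dots,\xi_n$ be independent and let $\mathcal T$ be finite. For $t\in\mathcal T$ and each $j$-tuple $\mathbf i$ of distinct indices, let $F_{t,\mathbf i}(\xi_{i_1},\dots,\xi_{i_j})$ be centered in each argument when the others are fixed. Then

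$$E\max_t\Big|\sum_{\mathbf i}F_{t,\mathbf i}(\xi_{i_1},\dots,\xi_{i_j})\Big|^2\le C_j\log^j(2|\mathcal T|)\ E\max_t\sum_{\mathbf i}F_{t,\mathbf i}^2(\xi^{(1)}_{i_1},\dots,\xi^{(j)}_{i_j}),\tag{C.2}$$

where $\xi^{(1)},\dots,\xi^{(j)}$ are independent copies of the sample. To obtain (C.2), decouple the sum (de la Peña and Giné (1999, Thm. 3.1.1)) and symmetrize each copy. The $L^q$ norm of the resulting Rademacher chaos is at most $(q-1)^{j/2}$ times its $L^2$ norm (ibid., Thm. 3.2.2). Now take $q=2+\log|\mathcal T|$.

**Lemma 4.** *Assume* (C1) *and* (C2). *For parts* (b) *and* (c), *consider scheme O, or scheme R with $\beta\ne\pm\alpha$.*

(a) *For each type of $L$ and each $W\in\{Y,Y^2,\varepsilon^2\}$, we have $\sup_\theta|\widehat M(\theta)-M(\theta)|=\tilde O_p(n^{-1/2})$.*

(b) *We have $|\pi^0|+|\rho|\le\tilde O(1)(1+Y^2)$. Uniformly over $|\theta-\theta_0|\le n^{-1/2}\log^{C}n$, for any fixed $C$,*

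$$\widehat M(\theta)=M(\theta)+\mathbb P_n(\pi^0+\rho)+\tilde O_p(n^{-2/3}),\qquad\frac1n\sum_i|\hat\pi_i(\theta)-(\pi^0+\rho)(\xi_i)|^2=\tilde O_p(n^{-1/3}).$$

(c) *Each fixed coordinate of $\rho$ tends to zero in $L^2$. This remains true along $Q_n\in\mathcal N_s(\delta_n)$ with $\delta_n\to0$.*

**Proof.** Since $E(|W|\mid x)$ is bounded, Lemma 1(a) gives

$$|E(F_\theta\mid\xi_j,\ j\in\mathcal J)|\le Ck^Ch^{-d_{|\mathcal J|}}\Big(1+\sum_{j\in\mathcal J}|W_j|\Big).\tag{C.3}$$

The Hoeffding component of $F_\theta$ indexed by $\mathcal J$ obeys the same bound. These functions are Lipschitz in $(a,b,e)$ with constant $n^C(1+\sum_j|W_j|)$. Suprema may therefore be replaced by maxima over a net of polynomial size. Summing over $k\le N$ costs only a power of $\log n$.

By (C.2), the Hoeffding terms of order $j$ are uniformly $\tilde O_p(n^{-j/2}h^{-d_j})$. For $j=1,2,3,4$, these rates are

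$$n^{-1/2},\qquad n^{-2/3},\qquad n^{-5/6},\qquad n^{-2/3}.$$

Also $EF_\theta=E(\psi_{\theta,h}m)=M(\theta)+\tilde O(h^2)$. This proves (a) and shows that

$$\sup_\theta|\widehat M(\theta)-M(\theta)-\mathbb P_n\pi_\theta|=\tilde O_p(n^{-2/3}).$$

Differentiating $K_h$ and using the second form of Lemma 1(a) gives, near $\theta_0$,

$$|\pi_\theta-\pi_{\theta_0}|\le\tilde O(h^{-1})\,|\theta-\theta_0|\,(1+|W|).$$

By definition, $\pi_{\theta_0}=\psi_{\theta_0,h}(W-m)+\rho$. On the neighborhood in (b), it follows that

$$|\pi_\theta-\pi^0-\rho|\le\tilde O(n^{-1/6})(1+|W|).\tag{C.4}$$

Applying (C.2) with $j=1$ to this centered difference proves the expansion of $\widehat M$. The bound on $|\pi^0|+|\rho|$ follows from Lemma 1(b) and (C.3).

Next condition on $\xi_i$, and average $F_\theta$ over the tuples with $i$ in a specified position. This is a U-statistic of order $r-1$ in the other observations, and its mean is the corresponding conditional expectation of $F_\theta$. By (C.2) and (C.3), the supremum of its Hoeffding term of order $j$ has unconditional $L^2$ norm $\tilde O(n^{-j/2}h^{-d_{j+1}})$. For $j=1,2,3$, this is at most $\tilde O(n^{-1/6})$. Hence

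$$\frac1n\sum_i\sup_\theta|\hat\pi_i(\theta)-\pi_\theta(\xi_i)|^2=\tilde O_p(n^{-1/3}).$$

Together with (C.4), this proves (b).

For (c), a fixed coordinate of $\rho$ is uniformly bounded by (C.3), and

$$E|\rho|\le2rE\{K_h(L_{\theta_0}X)\,|\Phi(X)|\,|\Delta m(X)|\}.$$

If the summands of $m$ are continuous, the right side tends to zero because $\Delta m$ vanishes on $\ker L_{\theta_0}$. In general, approximate each summand in $L^1(P)$ by a continuous function of the same index. By Lemma 1(a) with $|\mathcal J|=1$, the right side changes by at most a constant times the approximation error, uniformly in $h$. Along $Q_n$ the same argument applies, since $m_{Q_n}\to m$ in $L^\infty$ and $L_{\theta_{Q_n}}\to L_{\theta_0}$. ∎

**Lemma 5.** *Under the conditions of Theorem 2, the following statements hold.*

(a) *For any family of at most $n^C$ vectors $\gamma\in[-1,1]^n$ that depends only on the design,*
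$$\max_\gamma\Big|n^{-1}\sum_i\gamma_i(Z_i-\varepsilon_i^2)\Big|=\tilde O_p\{(n\kappa)^{-1/2}\}.$$

(b) *$n^{-1}\sum_i(Z_i-\varepsilon_i^2)^2=O_p(\kappa^{-c})$ for some $c>0$.*

**Proof.** In this proof $Y$ and $\varepsilon$ denote $n$-vectors. Let $\Pi_a$ be the projection that averages within the groups formed along $a$. Put

$$\mu_a=(I-\Pi_a)\{\ell(u_i)\}_{i\le n},\qquad R(a)=|\mu_a|^2.$$

By (2.3), $\sum_i\gamma_iZ_i(a)=Y^TAY$ for a symmetric matrix $A$ that is block diagonal over the groups. It satisfies $A_{ii}=\gamma_i$, $|A_{ij}|\le C/\kappa$ for $i\ne j$, and $A\Pi_a=0$. Thus

$$\sum_i\gamma_i\{Z_i(a)-\varepsilon_i^2\}=\mu_a^TA\mu_a+2\varepsilon^TA\mu_a+\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j.$$

The absolute row sums of $A$ are bounded, and so are the entries of $\mu_a$. Hence $|\mu_a^TA\mu_a|\le CR(a)$ and $\sum_i(A\mu_a)_i^4\le CR(a)$. For any second error vector $\varepsilon'$, we therefore have

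$$\sum_i\varepsilon_i^2(A\mu_a)_i^2\le C\Big\{R(a)\sum_i\varepsilon_i^4\Big\}^{1/2},\qquad\sum_{i\ne j}A_{ij}^2\varepsilon_i^2\varepsilon_j'^2\le\frac C\kappa\sum_i(\varepsilon_i^4+\varepsilon_i'^4).$$

Apply (C.2) conditionally on the design, dividing the linear term by $R(a)^{1/4}$ when $R(a)>0$. Uniformly in $a\in\mathbb G$ and $\gamma$, the linear term is $R(a)^{1/4}\tilde O_p(n^{1/4})$ and the last term is $\tilde O_p\{(n/\kappa)^{1/2}\}$. Young's inequality and $n^{1/3}=o\{(n/\kappa)^{1/2}\}$ give

$$\Big|\sum_i\gamma_i\{Z_i(a)-\varepsilon_i^2\}-\mu_a^TA\mu_a\Big|\le\tfrac12R(a)+\tilde O_p\{(n/\kappa)^{1/2}\}.\tag{C.5}$$

With $\hat\varepsilon=(I-\Pi_a)Y$, expanding (2.3) shows that

$$Z_i(a)=\frac{|\mathcal B|(|\mathcal B|-1)\hat\varepsilon_i^2-\sum_{j\in\mathcal B}\hat\varepsilon_j^2}{(|\mathcal B|-1)(|\mathcal B|-2)}.\tag{C.6}$$

The sum of (C.6) over a group is $|\mathcal B|(|\mathcal B|-1)^{-1}\sum_{j\in\mathcal B}\hat\varepsilon_j^2$. So $\mu_a^TA\mu_a\ge R(a)$ when $\gamma\equiv1$. Let $a^\circ\in\mathbb G$ be nearest to $\alpha$. The definition of $\check a$ and (C.5) give

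$$R(\check a)\le CR(a^\circ)+\tilde O_p\{(n/\kappa)^{1/2}\}.$$

We now bound $R(a^\circ)$. Since $\ell$ is bounded, we may lower $s$ and assume that $1/4<s\le1/3$. Put $y_i=a^{\circ T}x_i$. Then $\sum_i\{\ell(u_i)-\ell(y_i)\}^2=O_p(n^{1-4s})$, so it suffices to bound the within-group sum of squares of the values $\ell(y_i)$.

At most $2\max_i|x_i|+1=O_p(n^{1/4})$ groups fail to lie in a single interval $[j,j+1)$ with $j\in\mathbb Z$. They contribute $O_p(\kappa n^{1/4})$.

If $[j,j+1)$ contains $n_j$ of the $y_i$, it contains at most $n_j/\kappa$ groups, whose lengths sum to at most one. By concavity, these groups contribute at most $C\kappa(n_j/\kappa)^{1-2s}$. We have $En_j\le Cn(1+|j|)^{-4}$ and $4(1-2s)>1$. Jensen's inequality and summation over $j$ give

$$R(a^\circ)=O_p(\kappa n^{1-2s})=o_p\{(n/\kappa)^{1/2}\},$$

where the last step uses $s>1/4$ and $\kappa=n^{o(1)}$. Thus $R(\check a)=\tilde O_p\{(n/\kappa)^{1/2}\}$, and (a) follows from (C.5).

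For (b), write $\|y\|_{n,q}=(n^{-1}\sum_i|y_i|^q)^{1/q}$. The diagonal part of $\varepsilon^T\Pi_a\varepsilon$ is at most $|\varepsilon|^2/\kappa$. Its off-diagonal part is uniformly $\tilde O_p\{(n/\kappa)^{1/2}\}$, as above. At $a=\check a$, the identity $\hat\varepsilon-\varepsilon=\mu_a-\Pi_a\varepsilon$ therefore gives $\|\hat\varepsilon-\varepsilon\|_{n,2}=O_p(\kappa^{-1/2})$.

Averaging is a contraction in every norm $\|\cdot\|_{n,q}$ with $q\ge1$, so $\|\hat\varepsilon\|_{n,\lambda}+\|\varepsilon\|_{n,\lambda}=O_p(1)$. Interpolation yields $\|\hat\varepsilon-\varepsilon\|_{n,4}=O_p(\kappa^{-c})$. Finally, by (C.6),

$$\|Z-\varepsilon^2\|_{n,2}\le C\kappa^{-1}\|\hat\varepsilon\|_{n,4}^2+\|\hat\varepsilon-\varepsilon\|_{n,4}\|\hat\varepsilon+\varepsilon\|_{n,4}=O_p(\kappa^{-c}).\qquad∎$$

## References

Ahn, H. and Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *J. Econometrics* **58**, 3–29.

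Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16**, 797–834.

Carroll, R. J. and Ruppert, D. (1988). *Transformation and Weighting in Regression*. Chapman & Hall, London.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34**, 305–334.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York.

Fan, J. and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika* **85**, 645–660.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* **85**, 1033–1063.

Hall, P. and Carroll, R. J. (1989). Variance function estimation in regression: the effect of estimating the mean. *J. Roy. Statist. Soc. Ser. B* **51**, 3–14.

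Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* **37**, 1272–1298.

Lian, H., Liang, H. and Carroll, R. J. (2015). Variance function partially linear single-index models. *J. Roy. Statist. Soc. Ser. B* **77**, 171–194.

Luo, W., Li, B. and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *Ann. Statist.* **42**, 382–412.

Ma, Y. and Zhu, L. (2019). Semiparametric estimation and inference of variance function with large dimensional covariates. *Statist. Sinica* **29**, 567–588.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Na, S. and Kolar, M. (2018). High-dimensional index volatility models via Stein's identity. arXiv:1811.10790.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

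Pinkus, A. (2015). *Ridge Functions*. Cambridge University Press, Cambridge.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *J. Amer. Statist. Assoc.* **65**, 161–172.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–664.

Zhu, L., Dong, Y. and Li, R. (2013). Semiparametric estimation of conditional heteroscedasticity via single-index modeling. *Statist. Sinica* **23**, 1235–1255.

Zhu, L.-P. and Zhu, L.-X. (2009). Dimension reduction for conditional variance in regressions. *Statist. Sinica* **19**, 869–883.
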